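# Faster Calibration via Nelson's Hypercontractivity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foster (1999) calibrates forecasts of a binary sequence while randomizing only between two nearby forecasts. Suitably tuned, his rule has total $L_1$ calibration error $O(T^{2/3})$ after $T$ rounds. Recent papers have lowered the exponent to $0.6079\ldots$ and shown that it cannot go below $0.58008$.

This paper gives a rule with total error $O(T^{\beta}\log^{5/2}T)$, where $\beta=0.5905\ldots$. The bound holds in expectation and with high probability, against any opponent who sees the past but not the current random draw. It closes more than three fifths of the gap between the known exponents, although the optimal exponent remains open. The rule still randomizes between only two forecasts, at most $7T^{-\beta/2}$ apart, and the proof is short. Its main tool is the expected maximum of a profile perturbed by fractional Brownian motion, whose growth is controlled by Nelson's theorem. *Journal of Economic Literature* Classification Numbers: C53, C70, C73.

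Key words: Calibration, individual sequences, approachability, sign preservation, hypercontractivity.

---

A forecaster can be audited without any model of the events she predicts. Sort the days into piles according to the probability she announced. In each pile, compare the number of days on which the event occurred with the number her announcement promised. The sum of the absolute discrepancies is her total calibration error. She is calibrated if this sum is small compared with the number of days, $T$.

Foster and Vohra (1998) showed that a forecaster who randomizes can pass this audit against any opponent. Foster (1999) derived a simple rule for doing so from the approachability theorem of Blackwell (1956). These methods give total error $O(T^{2/3})$. Qiao and Valiant (2021) introduced a sign preservation game to show that $O(T^{1/2})$ is impossible, and Dagan et al. (2025) used a variant of it to get below $2/3$. Explicit exponents followed: about $0.6629$ by Dai and Fishelson (2026), $0.6557$ by Chen (2026), and $0.6379$ by Zou (2026). Zou (2026) and Noarov (2026) proved that the minimax expected error is $T^{\gamma^*+o(1)}$ for a constant $\gamma^*$. The best published bounds I know of are Noarov's,

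$$0.58008<\gamma^*\le 200/329=0.6079\ldots .$$

This paper shows that $\gamma^*<0.59052$.

In round $t=1,2,\ldots$ the forecaster chooses a distribution for her forecast $f_t\in[0,1]$. Nature chooses $X_t\in\{0,1\}$, knowing the past and this distribution but not the draw. Both $f_t$ and $X_t$ are then revealed. The $L_1$ calibration score is

$$C_1(T)=\frac1T\sum_p\Big|\sum_{t\le T:\ f_t=p}(X_t-p)\Big| ,$$

so the total error is $T\,C_1(T)$. Define $H\in(0,\frac12)$ and $\beta$ by

$$\cos(\pi H)=\frac{H}{2+H},\qquad \beta=\frac{1+H}{2+H}. \tag{1}$$

The first equation has a unique root, since its left side decreases from $1$ to $0$ while its right side increases from $0$. Evaluating the two sides gives $0.4420<H<0.4421$, and hence $\beta<0.59052$.

The forecaster will make a private guess at the probability and then round it on purpose. Rounding down builds up an excess of ones at the announced forecast. This excess is repaid before the guesses are allowed to move far below that forecast. Rounding up works in the opposite way. So the errors that are never repaid come from nearly monotone subsequences of the guesses, and the roundings must be chosen to make these errors small.[^1]

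[^1]: Making a signed error on purpose and cancelling it later is the idea of Dagan et al. (2025). Tracking observed balances, and forecasting outside the cell that contains the guess, follow Chen (2026). The three labels used below, one of which passes to a finer scale and pays for the noise there, are from Zou (2026). The two-case form of the rule is Foster's (1999). The improvement in the exponent comes from Theorem 2.

Fix a horizon $T\ge2$. Let $n_0$ and $m$ be the least powers of two such that

$$n_0\ge\max(16,T^{\beta/2}),\qquad m\ge\max(16,T^{1-\beta}).$$

Then $n_0\le m$. The *scales* are $n=n_0,2n_0,4n_0,\ldots,m$. Each scale $n$ has a *labeler*. This is a deterministic device that receives integers from $\{0,\ldots,n\}$ one at a time and immediately labels each of them $+$, $-$ or $*$. The labeler at scale $m$ always answers $+$. The others are specified after Theorem 2.

For each scale $n$ and each $j\in\{-1,\ldots,n+2\}$ there is an *account* $(n,j)$ with *price* $p=j/n$. One account is used in each round, and the forecast is its price clipped to $[0,1]$. The *balance* $Z$ of an account is the sum of $X_t-p$ over the rounds in which it has been used. The account is in *excess* if $Z>1$, in *deficit* if $Z<-1$, and *settled* otherwise. One round changes $Z$ by at most $9/8$, so an account cannot pass directly between excess and deficit.

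At the start of each round, let

$$\begin{aligned}
a&=\max\Big(\{0\}\cup\{\tfrac{j-3}{n}:(n,j)\text{ is in excess}\}\Big),\\
b&=\min\Big(\{1\}\cup\{\tfrac{j+3}{n}:(n,j)\text{ is in deficit}\}\Big).
\end{aligned}$$

We will see that $a<b$. The available *guesses* are the multiples of $\frac1{2m}$ in $[a,b]$. Each guess $g$ is assigned an account in one of two ways.

- *Repair.* If $g=\frac{j-3}{n}$ for an account $(n,j)$ in excess, or $g=\frac{j+3}{n}$ for an account $(n,j)$ in deficit, assign such an account.
- *Placement.* Otherwise, for $n=n_0,2n_0,\ldots$, find how the labeler at scale $n$ would label $x=\lfloor ng\rfloor$. Stop at the first answer other than $*$. Assign $(n,x-1)$ if the answer is $+$, and $(n,x+2)$ if it is $-$.

The labelers consulted actually receive these inputs only for the guess $g_t$ that is finally chosen. The price $p$ assigned to a guess $g$ satisfies

$$g-p\in\begin{cases}
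[\frac1n,\frac2n)&\text{for a placement labeled }+,\\
[-\frac2n,-\frac1n)&\text{for a placement labeled }-,\\
\{-\frac3n\}&\text{for the repair of an excess},\\
\{\frac3n\}&\text{for the repair of a deficit}.
\end{cases}\tag{2}$$

A *spell* of an account opens with a round that unsettles it and closes with the next round that settles it. Its sign $\sigma$ is $+1$ for an excess and $-1$ for a deficit. For a spell at scale $n$, put

$$Q=\sum_t\Big(\sigma(X_t-g_t)-\frac1n\Big),\qquad w=\frac1n e^{Q/n}.$$

The sum is over the rounds of the spell so far in which the account was used, leaving out the opening round. Once the spell closes, $Q$ stays fixed. The *weight* of an unsettled account is the $w$ of its current spell.

The forecaster chooses her guess as follows, and then uses the account assigned to it. Ties are broken in any fixed way.

1. Look for an available guess $g$ whose account is settled, or is in deficit with $g=0$, or is in excess with $g=1$. If there is one, choose it.

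2. Otherwise, find available guesses $g$ and $g'=g+\frac1{2m}$ whose accounts are in excess and in deficit, respectively. With $w$ and $w'$ the weights of these accounts, choose

$$P(g_t=g)=\frac{w'}{w+w'},\qquad P(g_t=g')=\frac{w}{w+w'} .$$

To see that this can always be done, first check that $a<b$. This holds initially, and the interval can shrink only when a spell opens. An opening round is a placement, because repairs use unsettled accounts. If it puts $(n,j)$ in excess, then (2) gives $\frac{j-3}{n}<g_t\le b$. If it puts $(n,j)$ in deficit, then $\frac{j+3}{n}>g_t\ge a$. Either way, $a<b$ is preserved.

Now suppose that case 1 does not apply, so that every available guess has an unsettled account. The account of the guess $a$ is in excess: if $a>0$ this guess repairs an excess, and if $a=0$ a deficit would fall under case 1. Likewise the account of $b$ is in deficit. Somewhere between $a$ and $b$ an excess is therefore followed by a deficit, as case 2 requires.

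**Theorem 1** *Let $\beta=0.5905\ldots$ be given by (1). There is an absolute constant $K$ with the following property. For every horizon $T\ge2$ and every strategy of Nature, with probability at least $1-T^{-2}$ the rule above satisfies*

$$t\,C_1(t)\le K\,T^{\beta}\log^{5/2}T\qquad\text{for all }t\le T .$$

*In each round it randomizes between at most two forecasts, which differ by at most $7T^{-\beta/2}$.*

*If the horizon is unknown, restart the rule on blocks of lengths $2,4,8,\ldots$. Then $C_1(T)=O(T^{\beta-1}\log^{5/2}T)$, both in expectation and almost surely, and the two forecasts of round $t$ differ by $O(t^{-\beta/2})$.*

Thus $O(\epsilon^{-2.443})$ rounds suffice to bring the expected score below $\epsilon$. The corresponding exponent is $3$ for Foster's bound and $2.550\ldots$ for Noarov's. Noarov's lower bound rules out any exponent below $2.381$.

The two forecasts are somewhat farther apart than in Foster's rule, where the gap is of order $T^{-1/3}$ when tuned to the horizon. I also make no claim about running time, since the labelers evaluate Gaussian integrals. However, Noarov (2026) gives an efficient forecaster that attains the exponent $\gamma^*$ whatever its value, so the new exponent applies to that forecaster too. The proof below does not depend on any of the calibration results cited above.

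The proof rests on a game between a labeler and an opponent who supplies its inputs. The opponent would like a long increasing subsequence of pluses, a long decreasing subsequence of minuses, or a long strictly monotone subsequence of stars. The next theorem limits all three at once. It holds for every $H\in(0,\frac12)$, not only for the root of (1).

**Theorem 2** *Let $0<H<\frac12$, $\rho=\cos(\pi H)$ and $\theta=\frac{1+\rho}{1-\rho}$. There is a constant $K_H\ge1$ such that, for all integers $n,T\ge1$ and all $0<\delta\le1$, some labeler has the following properties on every sequence of at most $T$ inputs from $\{0,\ldots,n\}$.*

*(a) Every nondecreasing subsequence has at most $K_H\delta T$ terms labeled $+$. Every nonincreasing subsequence has at most $K_H\delta T$ terms labeled $-$.*

*(b) Every strictly increasing or strictly decreasing subsequence has at most $K_H\,n^H\delta^{-\theta}\sqrt{\log(2/\delta)}$ terms labeled $*$.*

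At each scale $n<m$, the forecasting rule uses this labeler with $\delta=n/m$ and with $H$ from (1). For that $H$ we have

$$\theta=1+H. \tag{3}$$

To construct the labeler, let $W$ be fractional Brownian motion with Hurst index $H$ (Mandelbrot and Van Ness, 1968). This is the continuous centered Gaussian process with $W_0=0$ and $E(W_k-W_l)^2=|k-l|^{2H}$. By self-similarity,

$$E\max_{0\le k\le n}W_k\le A\,n^H,\qquad\text{where }A=E\max_{0\le s\le1}W_s<\infty. \tag{4}$$

From here on $W$ denotes the vector $(W_0,\ldots,W_n)$. The labeler keeps a vector of heights $h=(h_0,\ldots,h_n)$, initially zero, and watches three expected maxima:[^2]

$$U_x(h)=E\max_{k\le x}(h_k+W_k),\quad V_x(h)=E\max_{k\ge x}(h_k+W_k),\quad \Phi(h)=E\max_{k}(h_k+W_k).$$

[^2]: An expected perturbed maximum is the potential behind Hannan's (1957) rule; see Abernethy et al. (2014). The picture of a profile that grows at the site being visited comes from the self-repelling motion of Tóth and Werner (1998).

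Let $\ell_x$ be the probability that $h_x+W_x>h_k+W_k$ for all $k<x$. Let $r_x$ be the probability that this holds for all $k>x$, and $q_x$ the probability that it holds for all $k\ne x$. Ties have probability zero, so these probabilities are continuous in $h$, and

$$\frac{\partial U_x}{\partial h_x}=\ell_x,\qquad \frac{\partial V_x}{\partial h_x}=r_x,\qquad \frac{\partial \Phi}{\partial h_x}=q_x. \tag{5}$$

Put $\tau=\delta^{\theta}$ and $\eta=n^H/(\delta T)$. On receiving $x$, the labeler raises $h_x$ continuously from its present value. It stops as soon as one of the following holds, which may be at once.

- $U_x$ has risen by $\eta$ during this step. The label is $+$.
- $V_x$ has risen by $\eta$ during this step. The label is $-$.
- $\min(\ell_x,r_x)\ge\tau$. The label is $*$.

If several hold, it takes the first. It does stop, because $U_x\ge h_x$.

A sign raises $U_x$ or $V_x$ by $\eta$. The aim is to show that $\Phi$, which dominates both, rises by much less. So we need to know that a point is much less likely to lead on both sides than on one. This is supplied by Gaussian hypercontractivity, in its two-function form.

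**Theorem 3 (Nelson 1973)** *Let $G$ and $G'$ be jointly Gaussian standard normal vectors in $\mathbb R^d$, with cross-covariance matrix $\rho I$, where $0<\rho<1$. For all nonnegative measurable functions $\varphi$ and $\psi$,*

$$E\,\varphi(G)\psi(G')\le\big(E\,\varphi(G)^{1+\rho}\cdot E\,\psi(G')^{1+\rho}\big)^{1/(1+\rho)} .$$

I will use the following consequence. Suppose that $G$ and $G'$ are jointly Gaussian vectors, and that every linear function of $G$ has correlation at most $\rho$ with every linear function of $G'$. Then for all Borel sets $S$ and $S'$,

$$P(G\in S,\ G'\in S')\le\big(P(G\in S)\,P(G'\in S')\big)^{1/(1+\rho)}. \tag{6}$$

Indeed, pass to canonical coordinates, adding independent coordinates if the dimensions differ. Then $G$ and $G'$ are standard normal, with diagonal cross-covariances $\rho_k\in[0,\rho]$. They can be realized as the ends of a Gaussian Markov chain $G,G'',G'$ of standard normal vectors, whose coordinate correlations are $\rho$ in the first step and $\rho_k/\rho$ in the second. Apply Theorem 3 to $G$ and $G''$, with $\varphi$ the indicator of $S$ and $\psi(G'')=P(G'\in S'\mid G'')$. Since $\psi^{1+\rho}\le\psi$, this gives (6).

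The next lemma checks the hypothesis of (6). Its second part is a calculation of the angle between past and future, of the kind that goes back to Helson and Szegő (1960).

**Lemma 1** *Let $\alpha,\alpha'\in\mathbb R^{n+1}$ each have coordinates summing to zero.*

*(i) $\operatorname{Var}(\alpha\cdot W)\ge v^2\sum_k\alpha_k^2$, where $v>0$ depends only on $H$.*

*(ii) If $\alpha_k=0$ for $k>x$ and $\alpha'_k=0$ for $k<x$, then*

$$|\operatorname{Cov}(\alpha\cdot W,\alpha'\cdot W)|\le\rho\sqrt{\operatorname{Var}(\alpha\cdot W)\operatorname{Var}(\alpha'\cdot W)} .$$

*Proof.* Since $0<2H<1$, we have the standard integral

$$\int_0^\infty(1-e^{-z\xi})\,\xi^{-1-2H}\,d\xi=\frac{\Gamma(1-2H)}{2H}\,z^{2H}\qquad(\operatorname{Re}z\ge0).$$

Let $\nu$ be the measure on $(0,\infty)$ with density $H\xi^{-1-2H}/(\rho\,\Gamma(1-2H))$. Taking $z=-is$ gives

$$\int(e^{is\xi}-1)\,d\nu(\xi)=-\frac{e^{-i\pi H}}{2\rho}\,s^{2H}\qquad(s\ge0). \tag{7}$$

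By conjugation, the real part of this integral is $-\frac12|s|^{2H}$ for every real $s$. Write $\hat\alpha(\xi)=\sum_k\alpha_ke^{ik\xi}$. Because the coordinates sum to zero,

$$J:=\int\overline{\hat\alpha}\,\hat\alpha'\,d\nu=\sum_{k,l}\alpha_k\alpha'_l\int(e^{i(l-k)\xi}-1)\,d\nu(\xi),$$

and therefore

$$\operatorname{Re}J=-\tfrac12\sum_{k,l}\alpha_k\alpha'_l\,|k-l|^{2H}=\operatorname{Cov}(\alpha\cdot W,\alpha'\cdot W).$$

In particular, $\operatorname{Var}(\alpha\cdot W)=\int|\hat\alpha|^2d\nu$. The density of $\nu$ is bounded away from zero on $(0,2\pi]$, so Parseval's identity gives (i).

In (ii), only terms with $l\ge k$ occur. By (7), $J$ is then a real multiple of $e^{-i\pi H}$, so $|\operatorname{Re}J|=\rho|J|$. The Cauchy–Schwarz inequality in $L^2(\nu)$ finishes the proof. ∎

*Proof of Theorem 2.* The event defining $\ell_x$ depends only on $G=(W_k-W_x)_{k<x}$. The event defining $r_x$ depends only on $G'=(W_k-W_x)_{k>x}$. By Lemma 1(ii) and (6),

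$$q_x\le(\ell_xr_x)^{1/(1+\rho)}=(\ell_xr_x)^{(1+1/\theta)/2}\le\min(\ell_x,r_x)^{1/\theta}\max(\ell_x,r_x).$$

The last step uses $\theta>1$. (For $x=0$ or $x=n$ one of the two events is certain, and the first step is immediate.)

While $h_x$ is being raised we have $\min(\ell_x,r_x)<\tau=\delta^\theta$, and hence $q_x\le\delta(\ell_x+r_x)$. Neither $U_x$ nor $V_x$ rises by more than $\eta$ in one step. Integrating (5) shows that $\Phi$ rises by at most $2\delta\eta=2n^H/T$ per input. The heights are nonnegative, so together with (4) this gives, at all times and for all $x$,

$$0\le U_x,\,V_x\le\Phi\le B:=(A+2)\,n^H. \tag{8}$$

Let $x_t$ be the $t$-th input and $h^t$ the heights after it is processed. The heights never fall, and $U_x(h)$ is nondecreasing in $x$ and in each height. So if $s<t$ and $x_s\le x_t$, then

$$U_{x_s}(h^s)\le U_{x_t}(h^{t-1}).$$

Along a nondecreasing subsequence, the intervals $[U_{x_t}(h^{t-1}),U_{x_t}(h^t)]$ therefore have disjoint interiors. They lie in $[0,B]$ by (8), and each term labeled $+$ gives an interval of length $\eta$. There are at most $B/\eta=(A+2)\delta T$ such terms. This is the first half of (a).

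If $s<t$ and $x_s<x_t$, then we also have

$$U_{x_s}(h^s)\le U_{x_t-1}(h^t).$$

Along a strictly increasing subsequence, the intervals $[U_{x_t-1}(h^t),U_{x_t}(h^t)]$ with $x_t\ge1$ therefore have disjoint interiors. I claim that each term labeled $*$ gives an interval of length at least

$$\frac{v\tau}{9L},\qquad\text{where }L=\sqrt{2\log(2/\tau)}>1. \tag{9}$$

Write $x=x_t$ and $h=h^t$. The length is $E\max(Y,0)$, where

$$Y=h_x+W_x-\max_{k<x}(h_k+W_k),$$

and the label $*$ guarantees that $P(Y>0)=\ell_x\ge\tau$. Consider the residual $W_x-E(W_x\mid W_0,\ldots,W_{x-1})$. It has the form $\alpha\cdot W$ with $\alpha_x=1$. Since $W_0=0$, we may choose $\alpha_0$ to make the coordinates sum to zero. By Lemma 1(i), the residual has standard deviation $v_x\ge v$. Thus

$$Y=v_x(\zeta-D),$$

where $\zeta$ is standard normal and $D$ is a function of $W_0,\ldots,W_{x-1}$, independent of $\zeta$.

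We have $P(\zeta>L)\le e^{-L^2/2}=\tau/2$, so $P(D<\zeta\le L)\ge\tau/2$. For $z\le L$, the normal density at $z+1/L$ is at least $e^{-3/2}$ times the density at $z$. Conditioning on $D$ and shifting by $1/L$ gives

$$P(\zeta>D+1/L)\ge e^{-3/2}\,P(D<\zeta\le L)\ge\tau/9 .$$

On this event $Y>v/L$, which proves (9).

Allowing for one term with $x_t=0$, a strictly increasing subsequence has at most $1+9LB/(v\tau)$ stars. Since $L\le\sqrt{2\theta\log(2/\delta)}$, this is the increasing half of (b).

The decreasing halves follow by reflection. The vector $(W_{n-k}-W_n)_{k=0}^n$ has the same law as $W$. Subtracting the centered variable $W_n$ from every coordinate changes none of the expected maxima or the probabilities. So the same argument applies with $V$ in place of $U$. ∎

We now return to forecasting, with $H$ given by (1). The first task is to check that the guesses behave like true probabilities. The weights in case 2 were chosen to satisfy Blackwell's condition for an exponential potential. This is a known device; see Hart and Mas-Colell (2001) and the defensive forecasting of Vovk, Takemura and Shafer (2005).

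**Lemma 2** *With probability at least $1-T^{-2}$, every spell at every scale $n$ has $Q\le3n\log T$ at all times up to $T$.*

*Proof.* Let $S_t\le t$ be the number of spells opened by the end of round $t$. Put

$$M_t=T-S_t+\sum e^{Q/n},$$

where the sum is over these spells, whether or not they have closed, each with its own scale $n$. Then $M_0=T$ and $M_t\ge0$. Using a settled account leaves $M$ unchanged, since a new spell starts with $Q=0$.

Suppose instead that an unsettled account, with scale $n$, sign $\sigma$ and weight $w$, is used with the guess $g$. Its term in the sum is multiplied by $e^z$, where

$$z=\frac{\sigma(X_t-g)}{n}-\frac1{n^2}.$$

Since $n\ge16$, we have $|z|\le\frac{17}{16n}$, and so $e^z\le1+z+\frac35z^2\le1+z+\frac3{4n^2}$. Hence

$$M_t-M_{t-1}\le w\Big(\sigma(X_t-g)-\frac1{4n}\Big)\le w\Big(\sigma(X_t-g)-\frac1{4m}\Big).$$

In case 1 this is negative, because either $g=0$ and $\sigma=-1$, or $g=1$ and $\sigma=+1$. In case 2, for either value of $X_t$, the expected change is at most

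$$\frac{ww'}{w+w'}\Big((X_t-g)-(X_t-g')-\frac1{2m}\Big)=0 .$$

So $M$ is a nonnegative supermartingale. By the maximal inequality, it stays below $T^3$ with probability at least $1-T^{-2}$. On that event every term $e^{Q/n}$ stays below $T^3$. ∎

*Proof of Theorem 1.* By (2), each price is within $3/n_0$ of its guess. The two forecasts in case 2 therefore differ by at most $\frac6{n_0}+\frac1{2m}\le7T^{-\beta/2}$.

Assume the event of Lemma 2, and fix $t\le T$. If a price lies outside $[0,1]$, all the terms in its balance have one sign, and clipping the price moves each of them toward zero. Pooling accounts that give the same forecast cannot increase the error. Hence

$$t\,C_1(t)\le\sum_{\text{accounts}}|Z|, \tag{10}$$

with the balances taken after round $t$. There are at most $3m$ accounts, so the settled ones contribute at most $3m$.

Fix a scale $n$, and let $\mathcal E$ be the set of $j$ for which $(n,j)$ is in excess after round $t$. For $j\in\mathcal E$, let $s_j$ be the opening round of the current spell. Let $N_j$ be the number of placements labeled $+$ that the account has received after round $s_j$.

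The balance just after round $s_j$ is less than $3$. Each later use, in round $u$, adds

$$X_u-p=\Big(X_u-g_u-\frac1n\Big)+\Big(g_u-p+\frac1n\Big).$$

The first brackets sum to $Q$. By (2), the second bracket is at most $3/n$ for a placement labeled $+$, and at most zero for a placement labeled $-$ or a repair. So

$$|Z|\le3+3n\log T+\frac{3N_j}{n}. \tag{11}$$

It remains to bound $\sum_j N_j$ and $|\mathcal E|$. Split $\mathcal E$ into six classes according to $j$ modulo $6$, and take $j<j'$ in the same class. In every round $u$ with $s_{j'}<u\le t$, the definition of $a$ forces $g_u\ge\frac{j'-3}{n}$. But a placement into $(n,j)$ has $g_u<\frac{j+2}{n}<\frac{j'-3}{n}$. Therefore

$$\text{every placement into }(n,j)\text{ up to round }t\text{ precedes round }s_{j'}. \tag{12}$$

A placement into $(n,j)$ labeled $+$ gives the labeler at scale $n$ the input $j+1$. By (12), the placements counted by the $N_j$ of one class form a nondecreasing subsequence of that labeler's inputs. Theorem 2(a), with $\delta=n/m$, gives

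$$\sum_{j\in\mathcal E}\frac{3N_j}{n}\le18K_H\frac Tm. \tag{13}$$

At scale $m$ the same bound holds simply because $\sum_jN_j\le T$.

Next suppose that $n>n_0$. Each opening round $s_j$ is a placement at scale $n$, so in that round the labeler at scale $n/2$ answered $*$. For $j<j'$ in one class, (12) gives $s_j<s_{j'}$, and (2) gives

$$g_{s_{j'}}-g_{s_j}>\frac{j'-j-4}{n}\ge\frac2n .$$

So the inputs $\lfloor ng_{s_j}/2\rfloor$ of one class form a strictly increasing subsequence of stars. Theorem 2(b) and (3) give

$$n\,|\mathcal E|\le6K_H\,n\Big(\frac n2\Big)^{H}\Big(\frac{2m}{n}\Big)^{1+H}\sqrt{\log\frac{4m}{n}}\le12K_H\,m^{1+H}\sqrt{\log m}. \tag{14}$$

The powers of $n$ cancel here, which is the reason for the choice of $H$ in (1). At the coarsest scale we use only $|\mathcal E|\le n_0+4$.

Deficits are handled in the same way. Each later use adds

$$\Big(-(X_u-g_u)-\frac1n\Big)+\Big(p-g_u+\frac1n\Big)$$

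to $-Z$, so (11) holds with $N_j$ counting placements labeled $-$. The definition of $b$ gives (12) for $j'<j$ in one class. The decreasing halves of Theorem 2 then give (13) and (14).

There are $O(\log T)$ scales. Substituting (11), (13) and (14) into (10) yields

$$t\,C_1(t)=O\Big(m+n_0^2\log T+\frac Tm\log T+m^{1+H}\log^{5/2}T\Big).$$

Since $(1-\beta)(1+H)=\beta$, each of $m$, $n_0^2$, $T/m$ and $m^{1+H}$ is $O(T^\beta)$. This proves the statement for a known horizon.

Finally, consider the rule restarted on blocks of lengths $2^k$. By the triangle inequality, its total error is at most the sum of the total errors of the blocks. Whatever happened earlier, the error of block $k$ stays below $K2^{k\beta}(k\log2)^{5/2}$ throughout the block, except with probability $4^{-k}$. It never exceeds $2^k$. Summing over the blocks gives the bound in expectation. By the Borel–Cantelli lemma, almost surely only finitely many blocks are exceptional, which gives the almost sure bound. Round $t$ lies in a block of length at least $t/2$, so its two forecasts differ by $O(t^{-\beta/2})$. This completes the proof of Theorem 1. ∎
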